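# Sharp limits of tilting for variable screening with random designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tilted correlation of Cho and Fryzlewicz scores each variable in a linear model after conditioning on a few others. With sparsity $s=n^\delta$, smallest coefficient $a=n^{-\mu}$ and $\log p=n^\theta$, their separation theorems require $2\delta+2\mu+\theta<1$. We determine the cost of crossing this boundary, measured by the number of linear functionals of the response that a score reads. The functionals may be adaptive, random and design-dependent.

Suppose that the columns are independent and uniform on the sphere, the noise is $\mathcal N(0,I_n/n)$, and the non-zero coefficients have magnitudes in $[a,M]$ with $4a\le M=O(1)$. Suppose also that $s\to\infty$ and $\log n\ll\log p\ll\min(n/s,na^2)$. If $na^2/(8s^2M^2\log p)$ stays above one by a fixed margin, one functional per variable recovers the support uniformly over the coefficients. If it stays below one by a fixed margin, the necessary and sufficient number is asymptotic to
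$$\max_{a\le b\le M}\frac{2s\log p-na^2/(4sb^2)}{\log(1+sb^2)}.$$
This number is attained by a tilted correlation whose conditioning set is found by exhaustive search on a random sketch. We also show that, for scores reading fixed subspaces of dimension at most $s/40$, no design moves the boundary.

**Keywords:** variable screening, tilted correlation, query complexity, soft covering

## 1 Introduction

Screening methods decide which variables matter in a regression by computing one score for each of them. We study such methods in the model
$$y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N_n(0,I_n/n),\tag{1}$$
where $X=(X_1,\dots,X_p)$ has columns of unit norm and $\mathcal S=\{j:\beta_j\ne0\}$ is small.

The simplest score is the marginal correlation $X_j^Ty$ (Fan and Lv, 2008). It is biased by every relevant variable that is correlated with $X_j$. Cho and Fryzlewicz (2012) reduce this bias by *tilting*: they project $X_j$ away from a conditioning set $\mathcal C_j$, obtained by thresholding sample correlations. Under conditions on the design, they prove that the resulting scores separate $\mathcal S$ from its complement. Other conditional scores were proposed by Barut et al. (2016) and He et al. (2019).

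Suppose that there are $n^\delta$ relevant variables, with coefficients between $n^{-\mu}$ and a constant, and that $\log p=n^\theta$. Assumptions (A1)–(A4) of Cho and Fryzlewicz then force
$$2\delta+2\mu+\theta<1.\tag{2}$$
On a random design, selection itself is possible in the much larger region $\delta+\theta<1$, $2\mu+\theta<1$. One may therefore hope to relax (2) by another threshold, another rescaling or a larger conditioning set.

For scores that are linear in $y$, an obstruction of this kind is known. Wang et al. (2015) characterised consistent linear screeners and suggested that they all need a sample size quadratic in the sparsity. Garg et al. (2026) proved a nearly quadratic lower bound for a single linear functional per variable, possibly followed by a threshold. These results do not say how many functionals are needed to escape the obstruction, or whether it helps to choose them after looking at the response.

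In this paper we answer both questions for the random design that Cho and Fryzlewicz use to illustrate their first theorem. We give a lower bound for arbitrary adaptive scores, and a version of tilting that matches it, including the leading constant. For positive exponents in the larger region above, one functional suffices under (2). When (2) is strictly reversed, the number required jumps to $n^{\xi^*+o(1)}$, where
$$\xi^*=\delta+\theta+\big(2\mu-\max\{\delta,\,1-\delta-\theta\}\big)_+ .\tag{3}$$
In particular, a score that conditions on a set chosen from the design, of size comparable to the true model, cannot cross the boundary.

Section 2 defines the class of scores and states the lower bounds. Section 3 presents the matching procedure and compares our results with earlier work. Section 4 concludes, and the Appendix contains the proofs.

## 2 Scores with few queries: definition and lower bounds

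### 2.1 Notation and model

We write $L=\log p$ and $c_{jk}=X_j^TX_k$. The Euclidean and operator norms are denoted by $\|\cdot\|$, and $\Pi_D$ is the projection onto the span of the columns indexed by $D$. The parameter space is
$$\mathcal B=\{\beta:\ |\mathcal S|\le s,\ \ a\le|\beta_j|\le M\text{ for all }j\in\mathcal S\},$$
and $\mathbb P_\beta$ is probability conditional on $X$. A general noise level $\sigma$ is covered by dividing $a$ and $M$ by $\sigma$. Generic constants $c,C$ may depend on the fixed number $\eta$ below.

### 2.2 Queries: motivation and definition

Tilted correlation with rescaling 1 is
$$c_j^*=\frac{X_j^T(I_n-\Pi_{\mathcal C_j})y}{X_j^T(I_n-\Pi_{\mathcal C_j})X_j}.\tag{4}$$
With rescaling 2, it is $\|y\|$ times the sample partial correlation of $X_j$ and $y$ given $\mathcal C_j$. Both versions see $y$ only through its norm and a few linear functionals. We retain this feature and drop all others.

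A **$d$-query score** is the real output of a measurable algorithm of the following kind. It knows $X$, may use independent randomness, and is told $\|y\|$. It then chooses vectors $u_1,\dots,u_d$ one at a time, and learns $u_i^Ty$ after choosing $u_i$. Computation is unrestricted, and scores for different variables may share randomness.

If $\mathcal C_j$ depends only on $X$, rescaling 1 uses one query and rescaling 2 uses at most $|\mathcal C_j|+1$. Any statistic computed from the coefficients and residual sum of squares in the regression on $\mathcal C_j\cup\{j\}$ also uses at most $|\mathcal C_j|+1$.

Scores $\psi_1,\dots,\psi_p$ *separate* if $\min_{j\in\mathcal S}|\psi_j|>\max_{j\notin\mathcal S}|\psi_j|$. This is weaker than the conclusion of Theorem 1 of Cho and Fryzlewicz.

### 2.3 Lower bounds

We use the following assumptions.

- **(B1)** $s\to\infty$ and $sL/n\to0$.
- **(B2)** $L/\log n\to\infty$.
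- **(B3)** $4a\le M=O(1)$ and $na^2/L\to\infty$.
- **(B4)** The columns of $X$ are independent and uniform on the unit sphere.

Assumptions (B1) and (B3) put us where selection from the full data is possible, and (B2) says that the dimension is ultra-high. Under (B4), a threshold much larger than $\sqrt{L/n}$ leaves every $\mathcal C_j$ empty with probability tending to one. The design conditions of Cho and Fryzlewicz then hold for all supports at once. The appropriate benchmark for their theory is therefore a guarantee that is uniform in $\beta$ given $X$.

The central quantity is
$$\Delta(\ell)=\max_{a\le b\le M}\frac{\{2s\ell-na^2/(4sb^2)\}_+}{\log(1+sb^2)}.\tag{5}$$
Since $1/\log(1+x)\le1+1/x$, we have $\Delta(2L)\le4sL+4L/a^2=o(n)$.

#### 2.3.1 Scenario 1: random design, adaptive queries

**Theorem 1.** *Assume (B1)–(B4) and fix $\eta\in(0,1)$. There is a sequence $\varepsilon_n\to0$ such that, with probability tending to one, $X$ has the following properties.*

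*(i) If $1\le d\le\Delta((1-\eta)L)$, then for every $j$ and every $d$-query score $\psi$ with values in $\{0,1\}$,*
$$\sup_{\beta\in\mathcal B:\,\beta_j=0}\mathbb P_\beta(\psi=1)+\sup_{\beta\in\mathcal B:\,\beta_j\ne0}\mathbb P_\beta(\psi=0)\ge1-\varepsilon_n.$$

*(ii) If $1\le d\le\Delta((1-\eta)L/2)$, then all $d$-query scores $\psi_1,\dots,\psi_p$ satisfy*
$$\inf_{\beta\in\mathcal B}\mathbb P_\beta(\text{the scores separate})\le\tfrac12+\varepsilon_n.$$

Part (i) says that, even for one prescribed variable, no test is asymptotically better than guessing.

The following heuristic explains (5). Roughly $pe^{-\tau^2/2}$ columns have correlation $\tau/\sqrt n$ with $X_j$. If $\tau=\sqrt n\,a/(2sb)$, then $s$ of them with a common coefficient $\pm b$ shift $X_j^Ty$ by $\pm a/2$. This confounds $\beta_j=0$ with $\beta_j=a$. The choice of these columns has entropy about $s(L-\tau^2/2)$, while a query should reveal about $\frac12\log(1+sb^2)$. The ratio is the expression in (5).

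The main difficulty is that a query may be aimed at a column, in which case it can reveal far more. Appendix A shows that adaptive algorithms cannot exploit this.

#### 2.3.2 Scenario 2: arbitrary design, fixed queries

Tilting was designed for correlated variables, so we next ask whether some correlation structure would permit a better range than (2).

**Theorem 2.** *Assume (B1)–(B3) and put $R=sM/a$. There is an absolute constant $c>0$ such that the following holds if $n\le cR^2L/\log R$. Let $X$ be any design with unit columns, and let $V_1,\dots,V_p$ be non-random subspaces of dimension at most $s/40$, which may depend on $X$. Let $\psi_j$ be a function of $\|y\|$ and the projection of $y$ onto $V_j$. Then, uniformly over these choices,*
$$\inf_{\beta\in\mathcal B}\mathbb P_\beta(\text{the scores separate})\le\tfrac12+o(1).$$

In terms of exponents, the hypothesis holds whenever (2) is strictly reversed. For conditioning sets chosen from $X$, the theorem covers rescaling 1 with sets of any size, and rescaling 2 with $|\mathcal C_j|\le s/40-1$.

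## 3 Attaining the bound by tilting

### 3.1 Sketched tilting algorithm

Columns highly correlated with $X_j$ cause the most bias, and there are few of them. They should therefore need less evidence to enter $\mathcal C_j$. The following algorithm, with sketch size $m$ and threshold $\pi_n$, implements this idea.

**Step 1.** Draw an $m\times n$ matrix $\Phi$ of independent standard normal entries and read $\Phi y$. Put $\mathrm{RSS}(A)=\min_\gamma\|\Phi y-\Phi X_A\gamma\|^2$.

**Step 2.** For each $j$, let $\mathcal C_j$ minimise
$$m\log\mathrm{RSS}(D\cup\{j\})+n\sum_{k\in D}(\pi_n^2-c_{jk}^2)\tag{6}$$
over sets $D\not\ni j$ with $|D|\le s$. The first term is omitted if $m=0$.

**Step 3.** Compute $c_j^*$ from (4), and select $j$ if $|c_j^*|>a/2$.

Each $c_j^*$ is an $(m+1)$-query score. When $m=0$, Step 2 returns $\{k\ne j:|c_{jk}|>\pi_n\}$, provided this set has at most $s$ elements. This is the original tilting rule.

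**Theorem 3.** *Assume (B1)–(B4), fix $\eta\in(0,1)$ and put $\pi_n^2=2(1+\eta/10)L/n$. Let*
$$\Delta((1+\eta)L)\le m=o(n),$$
*where either $m\equiv0$ or $m/(s+L)\to\infty$. Then*
$$\inf_{\beta\in\mathcal B}\mathbb P_\beta\Big(\max_j|c_j^*-\beta_j|<a/2\Big)\to1\quad\text{in probability}.$$

On the event in the display, the scores separate and Step 3 returns $\mathcal S$.

### 3.2 The sharp threshold

Say that *$d$ queries suffice* if there are $\{0,1\}$-valued $d$-query scores for which $\inf_{\beta\in\mathcal B}\mathbb P_\beta(\{j:\psi_j=1\}=\mathcal S)\to1$ in probability.

**Corollary 1.** *Assume (B1)–(B4) and put $\kappa_n=na^2/(8s^2M^2L)$.*

*(i) If $\liminf\kappa_n>1$, one query suffices.*

*(ii) If $\limsup\kappa_n<1$, then for every fixed $\varepsilon\in(0,1)$, $\lceil(1+\varepsilon)\Delta(L)\rceil$ queries suffice and $\lfloor(1-\varepsilon)\Delta(L)\rfloor$ do not. Moreover,*
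$$\Delta(L)\asymp\frac{sL}{\log\big(1+a^2\max\{s,\ n/(sL)\}\big)}.\tag{7}$$

Thus the cost jumps from one query to at least order $sL/\log s$ as $\kappa_n$ crosses one.

For example, take $M=1$, $s\asymp n^\delta$, $a\asymp n^{-\mu}$ and $L\asymp n^\theta$, with positive exponents satisfying $\delta+\theta<1$ and $2\mu+\theta<1$. If $2\delta+2\mu+\theta>1$, then (7) gives the exponent (3). In this case $\kappa_n\to0$, so $\Delta(L/4)\asymp\Delta(L)$. By Theorem 1(ii), the same order is needed for separation alone.

### 3.3 Relation to existing literature

The closest lower bound is that of Garg et al. (2026): linear recovery of all bounded $s$-sparse vectors to a fixed accuracy requires $n\gtrsim s^2\log(p/s)/\log s$. Ivanitskiy et al. (2026) locate the corresponding order for thresholded marginal correlations with Gaussian matrices. Both concern one functional per variable.

The proof of Theorem 2 borrows from Garg et al. the combination of Turán's theorem with the rank bound of Alon (2003). We add an extreme-point argument of Shapley–Folkman type, which permits order $s$ functionals, and a balancing argument for $\|y\|$.

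Chen et al. (2026) obtain a quadratic barrier for unrestricted algorithms when the noise may depend on the design. Our noise is independent, and unrestricted algorithms succeed. Counting queries per coordinate is analogous to the bit-probe model for set membership (Buhrman et al., 2002).

When $n=o(s^2L)$, we have $\Delta(L)\sim2sL/\log(1+sa^2)$. This is the all-or-nothing sample size, established at large signal-to-noise ratio by Reeves et al. (2019). In their problem the signal is independent of the design and the observed directions are fixed. Here the signal is biased towards $X_j$, which produces the second term in (5), and the observer chooses directions adaptively in a larger space.

The proof of Theorem 1 uses soft covering (Wyner, 1975) with the sectioned codebooks of Joseph and Barron (2012). Fractional moments were used for soft covering by Hayashi (2006). Combining very strong concentration with a union bound over the observer's choices follows Goldfeld et al. (2016).

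Criterion (6) is a weighted extended BIC (Chen and Chen, 2008), computed on compressed data as in Zhou et al. (2009). Its weights act as code lengths in the sense of Barron and Cover (1991). Choosing controls by their relation to both $y$ and $X_j$ is also the idea of double selection (Belloni et al., 2014).

## 4 Conclusions

- Under (B1)–(B4), the number of queries needed for uniform selection jumps at $\kappa_n=1$. Away from this point it is determined to first order, and tilting attains it.
- For fixed subspaces of dimension at most $s/40$, no design improves the exponent boundary (2).
- The lower bounds concern the worst $\beta$ for a given design. They do not apply to iterative methods that consult all marginal correlations, such as the TCS algorithm of Cho and Fryzlewicz.
- Step 2 uses $s$ and requires exhaustive search. We have not determined whether the constant is attainable in polynomial time, or the best constant for separation alone.

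## Appendix A. Proof of Theorem 1

**Lemma 1.** *Assume (B1)–(B2) and fix $\eta\in(0,1)$. Put $q=n-1$, $t=s-1$ and $v=1+tb^2$, where $0<b=O(1)$. Let $1\le k=o(n)$ and*
$$v^{k/(2t)}p^{\eta/2}\le P\le p.$$
*Let $G_1,\dots,G_P,Z$ be independent $\mathcal N_q(0,I)$ vectors. There is an independent random $t$-subset $K$ of $\{1,\dots,P\}$ with the following property. With probability $1-O(p^{-2})$ over the $G_i$, every $k$-query algorithm that knows them has output laws within total variation $o(1)$ on the two inputs*
$$b\sum_{i\in K}G_i+Z\qquad\text{and}\qquad\sqrt v\,Z.$$
*The $o(1)$ term is uniform over algorithms.*

*Proof.* Put
$$\lambda=\eta/12,\qquad N_0=v^{1+(1+3\lambda)k/(2t)},\qquad N=\lceil t^{1/\lambda}N_0\rceil.$$
Form $B=\lfloor P/(tN)\rfloor$ disjoint batches, each consisting of $t$ cells of $N$ vectors. For large $n$ we have $v\le n$ and $v^{k/(2t)}\le p$, so (B2) gives $B\ge p^{\eta/5}$. To draw $K$, choose a batch uniformly and then one vector uniformly from each of its cells.

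Divide both inputs by $\sqrt v$, and put $\rho=1-1/v$ and $\mathbb Q=\mathcal N_q(0,I)$. Let $\ell_K$ be the density with respect to $\mathbb Q$ of
$$\mathcal N_q\Big(\sqrt{\rho/t}\sum_{i\in K}G_i,\ (1-\rho)I\Big),$$
and let $\ell$ be its average over $K$.

**Step 1: reduction to spheres.** We may fix the algorithm's randomness and assume that its queries are orthonormal. On input $Y$, its transcript consists of $\|Y\|$ and the answers $z=(z_1,\dots,z_k)$. The transcript determines the sphere
$$\Sigma=\{x:\ \|x\|=\|Y\|,\ u_i^Tx=z_i\text{ for }i\le k\},$$
of squared radius $r^2=\|Y\|^2-\|z\|^2$.

By induction on the queries, under $\mathbb Q$ the input is uniform on the current sphere given the transcript. The law of the next answer does not depend on the direction chosen. Hence $z\sim\mathcal N_k(0,I)$ and $r^2\sim\chi^2_{q-k}$, as for fixed queries.

Write $\ell(\Sigma)$ for the average of $\ell$ over $\Sigma$. This is the likelihood ratio of the transcript, so the total variation distance between transcripts is $\mathbb E_{\mathbb Q}\{1-\ell(\Sigma)\}_+$.

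Let $f$ be the $\chi^2_{q-k}$ density. Call $\Sigma$ *typical* if
$$\|z\|^2\le(1+\lambda)k+t,\qquad r^2\le2n,\qquad f(r^2)\ge n^{-2}.$$
By Chebyshev's inequality, the first condition fails with $\mathbb Q$-probability at most $2k/(\lambda k+t)^2\le1/(2\lambda t)$. The other two fail with total probability $O(1/n)$. It therefore suffices to show that $\ell(\Sigma)\ge1-o(1)$ for all typical spheres simultaneously.

**Step 2: a moment bound.** Fix a typical $\Sigma$. Expectations now refer to the $G_i$. For $A\subseteq K$, put $\ell_A=\mathbb E(\ell_K\mid G_i,\,i\in A)$. This is the density of $\mathcal N_q(\sqrt\varrho\,g,(1-\varrho)I)$, where $\varrho=\rho|A|/t$ and $g$ is standard normal.

Split $g=(g',g'')$ into the $k$ queried directions and the rest. Then $\ell_A(\Sigma)=F_1F_2$ with independent factors, where
$$F_1=(1-\varrho)^{-k/2}\exp\Big\{\frac{\|z\|^2}2-\frac{\|z-\sqrt\varrho\,g'\|^2}{2(1-\varrho)}\Big\}.$$
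The product $f(r^2)F_2$ is the density at $r^2$ of the squared norm of a $\mathcal N_{q-k}(\sqrt\varrho\,g'',(1-\varrho)I)$ vector. This squared norm has an independent summand $(1-\varrho)\chi_2^2$, so its density is at most $v/2$. Thus $F_2\le n^3$. As $\mathbb EF_2=1$, we get $\mathbb EF_2^{1+\lambda}\le n^{3\lambda}$.

A Gaussian integral and the inequality $\log(1+x)\ge x/(1+x)$ give
$$\begin{aligned}\mathbb EF_1^{1+\lambda}&=(1-\varrho)^{-\lambda k/2}(1+\lambda\varrho)^{-k/2}\exp\Big\{\frac{(1+\lambda)\lambda\varrho\|z\|^2}{2(1+\lambda\varrho)}\Big\}\\&\le(1-\varrho)^{-\lambda k/2}\exp\{\lambda\varrho(3\lambda k+2t)/2\}\ \le\ N_0^{\lambda|A|}.\end{aligned}$$
The last step uses $\varrho\le-\log(1-\varrho)\le(|A|/t)\log v$, which follows from convexity.

Let $\bar\ell$ be the average of $\ell_K(\Sigma)$ over one batch, and fix $K$ in that batch. Grouping the terms by their intersection with $K$ gives
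$$\mathbb E(\bar\ell\mid G_i,\,i\in K)\le\sum_{A\subseteq K}N^{-|A|}\ell_A(\Sigma).$$
By symmetry, Jensen's inequality and subadditivity of $x\mapsto x^\lambda$,
$$\mathbb E\bar\ell^{1+\lambda}=\mathbb E\{\ell_K(\Sigma)\bar\ell^\lambda\}\le\sum_{A\subseteq K}N^{-\lambda|A|}\,\mathbb E\ell_A(\Sigma)^{1+\lambda}\le n^{3\lambda}(1+1/t)^t\le e\,n^{3\lambda}.$$

**Step 3: uniformity.** Since $\mathbb E\bar\ell=1$, it follows that $\mathbb E\min(\bar\ell,n^4)\ge1-en^{-\lambda}$. The batches are independent, so Hoeffding's inequality gives
$$\mathbb P\{\ell(\Sigma)<1-4n^{-\lambda}\}\le\exp(-Bn^{-10}).\tag{8}$$

Each sphere has the form $\{O(z,rw):\|w\|=1\}$ with $O$ orthogonal. The set of typical triples $(O,z,r)$ contains an $n^{-5}$-net of size $\exp\{O(n^2\log n)\}$. By (B2), $B$ exceeds every power of $n$. A union bound in (8) over the net therefore has probability $O(p^{-2})$.

Also, $\max_i\|G_i\|\le2\sqrt n$ except with probability $pe^{-n/2}=O(p^{-2})$. On this event every $\log\ell_K$, and hence $\log\ell$, is $Cn^2$-Lipschitz on the ball of radius $2\sqrt n$. Moving a typical triple to the net thus changes $\log\ell(\Sigma)$ by $O(n^{-2})$. This proves the uniform bound. $\square$

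*Proof of Theorem 1.* For (i), put $x_0=0$, $x_1=aX_j$ and $h=1$. For (ii), put $x_0=aX_1$, $x_1=aX_2$ and $h=2$, and restrict to the event $|c_{12}|\le n^{-1/4}$. In both cases $\|x_1-x_0\|^2=(1+o(1))ha^2$. Condition on the columns involved. It is enough to treat the largest permitted $d$, and we put $k=hd+1=o(n)$.

Take a maximiser in $\Delta((1-\eta)L/h)$. Let $b$ be the nearest point to it in $[(1+\varepsilon)a,(1-\varepsilon)M]$, where $\varepsilon=(L/n)^{1/4}$. With $t,v$ as in Lemma 1 and $\tau=\sqrt n\|x_1-x_0\|/(2tb)$, the bound on $d$ gives
$$\frac{k}{2t}\log v+\frac{\tau^2}2\le(1-\eta+o(1))L.\tag{9}$$

Let $u=(x_1-x_0)/\|x_1-x_0\|$. Write the other columns as $X_i=W_i/\|W_i\|$, where $W_i=g_iu+G_i$ is standard normal and $G_i\perp u$. Retain the indices with $g_i\in[\tau,\tau+n^{-2}]$. Their expected number is $p^{1-o(1)}e^{-\tau^2/2}$. By (9) and Chernoff's bound, at least $v^{k/(2t)}p^{\eta/2}$ are retained with probability $1-O(p^{-2})$.

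Given the $g_i$, the retained $G_i$ are independent and standard normal in $u^\perp$. Draw $K$ from these indices as in Lemma 1.

With probability $1-O(p^{-2})$, all $\|W_i\|/\sqrt n$ equal $1+O(\sqrt{L/n})$, so $b\|W_i\|/\sqrt n\in[a,M]$. Using these numbers, or their negatives, as the coefficients on $K$ gives two priors on $\mathcal B$, with
$$X\beta=x_0+\frac b{\sqrt n}\sum_{i\in K}W_i\qquad\text{and}\qquad X\beta=x_1-\frac b{\sqrt n}\sum_{i\in K}W_i.$$
Put $\bar x=(x_0+x_1)/2$. Under the two priors,
$$\sqrt n(y-\bar x)=(Z_0\pm\delta_K)u+Y,\qquad Y=\pm b\sum_{i\in K}G_i+Z.$$
Here $0\le\delta_K\le tb/n^2$, and $Z_0\sim\mathcal N(0,1)$ is independent of $(K,Z)$. Deleting $\delta_K$ costs $o(1)$ in total variation.

After this deletion, each query to $y$ can be answered from $Z_0$ and one query to $Y$. The norm $\|y\|$ is determined by $Z_0$, $\|Y\|$ and $\bar x^TY$. By Lemma 1 and symmetry of the Gaussian law, every $hd$-query algorithm has output laws within $o(1)$ under the two priors.

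A union bound over $j$ proves (i). For (ii), the indicator of $|\psi_2|>|\psi_1|$ uses $2d$ queries. Separation forces it to be $0$ under the first prior and $1$ under the second. The two probabilities of separation therefore sum to at most $1+o(1)$. $\square$

## Appendix B. Proof of Theorem 2

We use Theorem 9.3 of Alon (2003). It states that a real $N\times N$ matrix with unit diagonal and off-diagonal entries smaller than $\varepsilon$ in magnitude, where $N^{-1/2}<\varepsilon<1/2$, has rank at least $c\log N/\{\varepsilon^2\log(1/\varepsilon)\}$.

We construct $\beta,\beta'\in\mathcal B$ and indices $j,j'$ such that $j$ is relevant only under $\beta$ and $j'$ only under $\beta'$. The laws of $(\psi_j,\psi_{j'})$ will differ by $o(1)$, which proves the theorem as above. We may assume that the columns are distinct, since otherwise the construction is immediate.

**Step 1: many invisible perturbations.** For $i\le\lfloor p/2\rfloor$, put $Z_i=X_{2i-1}-X_{2i}$ and
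$$U_i=V_{2i-1}+V_{2i}+\mathrm{span}(X_{2i-1},X_{2i}).$$
Call $v$ a *solution for $i$* if $v_i=0$, $\|v\|_\infty\le M/6$, $v$ has at most $s/10+3$ non-zero entries, and $aZ_i+\sum_kv_kZ_k\perp U_i$. Solutions are non-zero because $0\ne Z_i\in U_i$. We claim that some $i$ has $n$ solutions with disjoint supports.

Suppose not, and let $E_i$ be the union of the supports in a maximal disjoint family. Put $r=\lfloor s/20\rfloor$ and
$$\mathcal P_i=\{v:\ v=0\text{ on }E_i\cup\{i\},\ \|v\|_\infty\le M/6,\ \|v\|_1\le rM/6\}.$$
No point of $\mathcal P_i$ satisfies the orthogonality constraint. Indeed, consider an extreme point of the set of such points. It has at most $r$ entries of magnitude $M/6$. It has at most $\dim U_i+1$ other non-zero entries, since otherwise they could be perturbed in both directions while preserving orthogonality and the $\ell_1$-norm. It is thus a solution, contrary to maximality.

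Strict separation of convex sets now gives $u_i\in U_i$ with $u_i^TZ_i=1$ and $|\sum_kv_ku_i^TZ_k|<a$ on $\mathcal P_i$. Put $\varepsilon=6a/(rM)\asymp1/R$. Fewer than $r$ indices outside $E_i\cup\{i\}$ can have $|u_i^TZ_k|\ge\varepsilon$.

The matrix $(u_i^TZ_k)$ therefore has at most $ns$ such off-diagonal entries in each row. By Turán's theorem, it has a principal submatrix without such entries, of order at least $\lfloor p/2\rfloor/(2ns+1)\ge\sqrt p$. This submatrix has rank at most $n$. Since $4s\le R\le n^2$ for large $n$, Alon's bound applies. It contradicts $n\le cR^2L/\log R$ when $c$ is small, proving the claim.

**Step 2: matching the norms.** Fix $i$ as in the claim, and put $j=2i-1$ and $j'=2i$. In the original coordinates, the solutions give vectors $w^{(1)},\dots,w^{(n)}$ with disjoint supports $K_1,\dots,K_n$. These supports avoid $j,j'$ and have size at most $s/5+6$. Any convex combination $w$ of two of the vectors satisfies
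$$\|w\|_\infty\le M/6,\qquad x:=a(X_j-X_{j'})+Xw\perp U_i.$$

Let $K$ be any set of fewer than $s$ indices that contains the support of $w$ and avoids $j,j'$. Let $\gamma$ have support $K$, with $|\gamma_k|\in[M/3,2M/3]$. Writing $e_j$ for the coordinate vectors,
$$\beta=ae_j+\gamma+w/2\qquad\text{and}\qquad\beta'=ae_{j'}+\gamma-w/2$$
belong to $\mathcal B$. With $h_k=X_k^Tx$, we have
$$X\beta-X\beta'=x,\qquad\|X\beta\|^2-\|X\beta'\|^2=2\sum_{k\in K}\gamma_kh_k.$$
If the last sum vanishes, then $\|y\|$ and the projection of $y$ onto $U_i$ have the same joint law under $\beta$ and $\beta'$, and we are done.

Call $k\in K$ *dominant* if $|h_k|>2\sum_{l\in K\setminus\{k\}}|h_l|$. Suppose there is no dominant index. If $H=\sum_{k\in K}|h_k|$ is zero, any $\gamma$ works. Otherwise $K$ splits into two groups whose sums $H_1,H_2$ of $|h_k|$ lie in $[H/3,2H/3]$. Give $\gamma$ magnitude $MH_2/H$ on the first group and $MH_1/H$ on the second, with signs making their contributions opposite. The sum then vanishes.

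**Step 3: the remaining case.** Suppose that every such pair $(w,K)$ has a dominant index. For $K=K_l\cup K_{l'}$, this index is unique and locally constant in $w$. It is therefore constant on the segment from $w^{(l)}$ to $w^{(l')}$. Say that $l$ loses to $l'$ if the index lies in $K_{l'}$.

Some $l$ loses at least $(n-1)/2$ times. For $w=w^{(l)}$, there are then at least $(n-1)/2$ distinct indices $k\notin K_l$ with
$$\|x\|\ge|h_k|>2\sum_{k'\in K_l}|h_{k'}|\ge12\|x\|^2/M.$$
The last inequality uses $\|x\|^2=x^TXw$.

Adding any two of these indices to $K_l$ must produce a dominant index, so their values of $|h_k|$ differ by a factor greater than two. It follows that $\|x\|\le M2^{-(n-3)/2}$. For any permitted $\gamma$, the laws of $y$ under $\beta$ and $\beta'$ are then within total variation $\sqrt n\|x\|=o(1)$. $\square$

## Appendix C. Proof of Theorem 3

Put $\zeta=\eta/10$, $\omega=\sqrt{sL/n}=o(1)$ and $w_{jk}=(L-nc_{jk}^2/2)_+$.

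**Lemma 2.** *With probability tending to one, $\|X_A^TX_A-I\|\le C\omega$ for all $|A|\le2s+1$, and for every $j$,*
$$\sum_{k\ne j}e^{-w_{jk}}\le7L,\qquad\sum_{k\ne j}(nc_{jk}^2/2-L)_+\le4L.$$

*Proof.* The singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). A union bound and normalisation of the columns give the first claim.

Given $X_j$, the $c_{jk}$ are independent. The spherical cap bound (Ball, 1997, Lemma 2.2) gives $\mathbb P(nc_{jk}^2/2>x)\le2e^{-x}$. Integrating this tail yields $\mathbb Ee^{-w_{jk}}\le2(1+L)/p$, and
$$\mathbb E\exp(e^{-w_{jk}})\le1+4(1+L)/p,\qquad\mathbb E\exp\{(nc_{jk}^2/2-L)_+/2\}\le1+2/p.$$
By Markov's inequality, each bound fails with probability $O(p^{-2})$ for a given $j$. $\square$

Fix a design as in Lemma 2. For disjoint sets $A,T$ with $|A\cup T|\le2s+1$, we then have
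$$\|\Pi_AX_T\gamma\|\le C\omega\|\gamma\|.\tag{10}$$
Write $e(A)=\|(I-\Pi_A)y\|^2$.

**Lemma 3.** *Let $m/s\to\infty$ and $m\le n$, and condition on $y$. For $A\subset A'$ with $|A'|\le s+1$ and $k=|A'\setminus A|\ge1$, put $\nu=m-|A|$ and*
$$\vartheta^2=\frac{e(A)}{e(A')}-1,\qquad Q=\frac{\mathrm{RSS}(A)}{\mathrm{RSS}(A')}-1,\qquad V=\frac m2\log(1+Q).$$

*(a) We have $\vartheta\chi_\nu\le\sqrt Q\,\chi_{\nu-k}+\chi_k$ for chi variables with the indicated degrees of freedom.*

*(b) For each $\varepsilon>0$ there is $C$ such that, for large $n$, $\vartheta\le1/C$ and $x>0$,*
$$\mathbb P\{V>(1+\varepsilon)(x+k\log n)+Cm\vartheta^2\}\le e^{-x}.$$

*Proof.* The matrix $\Phi$ maps orthonormal vectors to independent standard normal vectors. After projecting out $\Phi X_A$, the response is therefore proportional to $\vartheta g_1+g_0$, and the remaining regressors span $g_1,\dots,g_k$, where $g_0,\dots,g_k$ are independent $\mathcal N_\nu(0,I)$. With $P$ the projection onto that span,
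$$Q=\frac{\|\vartheta g_1+Pg_0\|^2}{\|(I-P)g_0\|^2}.$$
The triangle inequality gives (a).

If $\vartheta=0$, then $(1+Q)^{-1}$ has law $\mathrm{Beta}(\alpha,k/2)$ with $\alpha=(\nu-k)/2$. This law stochastically dominates $\mathrm{Beta}(\alpha,k)$, whose distribution function at $u$ is at most $u^\alpha\prod_{i=1}^{k-1}(1+\alpha/i)\le n^ku^\alpha$. Hence $\mathbb P(V>z)\le n^ke^{-2\alpha z/m}$ in this case.

In general, $V$ is a fixed function of $(\vartheta g_1+g_0,g_1,\dots,g_k)$. For $r>1$ and small $\vartheta$, the likelihood ratio of this tuple relative to $\vartheta=0$ has $r$th moment
$$\{1-r(r-1)\vartheta^2\}^{-\nu/2}\le\exp\{r(r-1)m\vartheta^2\}.$$
Hölder's inequality gives
$$\mathbb P(V>z)\le\exp\{(1-1/r)(rm\vartheta^2+k\log n-2\alpha z/m)\}.$$
Since $2\alpha/m\to1$, a large fixed $r$ proves (b). $\square$

*Proof of Theorem 3.* Fix $\beta\in\mathcal B$. A candidate $D$ for variable $j$ is determined by its omissions $T=\mathcal S\setminus(D\cup\{j\})$ and its false inclusions $F=D\setminus\mathcal S$. Put
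$$A=(\mathcal S\cup\{j\})\setminus T,\qquad t=|T|,\qquad f=|F|,\qquad h=1+t+f,$$
$$E=\|\beta_T\|^2,\qquad\Gamma=\sum_{k\in T}c_{jk}^2.$$
All estimates below are uniform in $\beta$, in the design, and in the triple $(j,T,F)$.

**Step 1: the noise.** There are at most $p^h$ triples with given $t$ and $f$. By Gaussian tail bounds and (10), the following hold simultaneously with probability tending to one. First, $\|\epsilon\|^2=1+o(1)$ and $\|X^T\epsilon\|_\infty\le2\sqrt{L/n}$. Second, for every triple,
$$\max\big\{\|(\Pi_{A\cup T}-\Pi_A)\epsilon\|,\ \|(\Pi_{A\cup F}-\Pi_A)\epsilon\|,\ \omega^{-1}|X_j^T\Pi_D\epsilon|\big\}\le C\sqrt{hL/n}.\tag{11}$$

On this event $\|\Pi_{A\cup T}\epsilon\|=O(\omega)$, so $e(A\cup T)=1+o(1)$. Moreover,
$$e(A)-e(A\cup T)=\|(I-\Pi_A)X_T\beta_T+(\Pi_{A\cup T}-\Pi_A)\epsilon\|^2,$$
so $e(A)=(1+o(1))(1+E)$. By (10) and (11), $e(A)-e(A\cup F)\le C(\omega^2E+hL/n)$.

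Use subscripts $T$ and $F$ for the quantities in Lemma 3 with $A'=A\cup T$ and $A'=A\cup F$, setting them to zero when the added set is empty. We have shown that
$$\sqrt E\le(1+o(1))\vartheta_T+C\sqrt{hL/n},\qquad\vartheta_F^2\le C\Big(\frac{\omega^2E}{1+E}+\frac{hL}n\Big)=o(1).\tag{12}$$

**Step 2: the sketch.** Suppose that $m/(s+L)\to\infty$. There are at most $p2^s$ pairs $(j,T)$, and at most $ps^t$ of them have $|T|=t$. With probability tending to one, the variables in Lemma 3(a) thus satisfy, for all pairs,
$$\chi_\nu,\ \chi_{\nu-t}=(1+o(1))\sqrt m,\qquad\chi_t^2\le C(L+t\log n).$$
Using (12), (B2) and $m=o(n)$, we obtain $E\le(1+\zeta/2)Q_T+\{CL+o(hL)\}/m$. Therefore
$$\frac m2\log(1+E)\le(1+\zeta/2)V_T+CL+o(hL).\tag{13}$$

Next apply Lemma 3(b) with $\varepsilon=\zeta/4$ and $x=2L+(t+f)\log n+\sum_{k\in F}w_{jk}$. By Lemma 2, the sum of $e^{-x}$ over all triples is at most $p^{-1}(1+1/n)^se^{7L/n}=o(1)$. Recall that $w_{jk}\le L$ and $E/(1+E)\le\log(1+E)$. With probability tending to one, every triple therefore satisfies
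$$V_F\le\sum_{k\in F}w_{jk}+\frac\zeta4fL+CL+o(hL)+o(1)\,m\log(1+E).\tag{14}$$

**Step 3: the basic inequality.** Now let $D=\mathcal C_j$. Compare its value in (6) with that of $\mathcal S\setminus\{j\}$. The last bound in Lemma 2 gives
$$V_T+\frac{n\Gamma}2+\zeta fL+\sum_{k\in F}w_{jk}\le V_F+(1+\zeta)tL+4L.$$
Insert (14), multiply by $2(1+\zeta)$, and use (13). Since $(1+\zeta)^2<1+\eta/3$, for large $n$ and a constant $C_0\ge1$ we get
$$m\log(1+E)+n\Gamma+\zeta fL\le2(1+\eta/3)tL+C_0L.\tag{15}$$
If $m=0$, the same comparison holds with $V_T=V_F=0$ and gives (15) directly.

**Step 4: the omitted variables.** The assumption on $m$ implies
$$m\log(1+sb^2)\ge2(1+\eta)sL-\frac{na^2}{4sb^2}\qquad\text{for all }b\in[a,M].\tag{16}$$
We claim that
$$E\Gamma\le\frac{a^2}{4(1+\eta/3)},\qquad E\omega^2=O(a^2),\qquad\omega^2h=O(1).\tag{17}$$

Put $t_0=3C_0/\eta$, and first suppose that $t\ge t_0$. Take $b^2=E/t\in[a^2,M^2]$. Concavity gives $\log(1+E)\ge(t/s)\log(1+sb^2)$, so (15) and (16) yield
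$$E(n\Gamma+\eta tL)\le(t/s)^2na^2/4.$$
By (15), $n\Gamma\le3tL$, and the first two claims follow. Since $E\ge ta^2$, the display also gives $s^2L\le n/(4\eta)$. This proves the third claim, because $h\le2s+1$.

Now suppose that $t<t_0$. Then (15) gives $h=O(1)$ and $m\log(1+E)\le C_1L$, for a constant $C_1\ge t_0$. If $E\le C_1a^2$, then $E\omega^2=o(a^2)$. Otherwise take $b^2=E/C_1\in[a^2,M^2]$. For $s\ge C_1$,
$$m\log(1+sb^2)\le(s/C_1)\,m\log(1+E)\le sL.$$
Hence (16) gives $E\omega^2\le C_1a^2/(4s)=o(a^2)$. As $\Gamma\le C\omega^2$ by Lemma 2, (17) holds in this case too.

**Step 5: the tilted correlation.** By (4),
$$(1-X_j^T\Pi_DX_j)(c_j^*-\beta_j)=X_j^TX_T\beta_T-X_j^T\Pi_DX_T\beta_T+X_j^T\epsilon-X_j^T\Pi_D\epsilon.$$
The first factor on the left is $1-O(\omega^2)$. By (10), (11), (17) and (B3), the right-hand side has magnitude at most
$$\sqrt{E\Gamma}+C\omega^2\sqrt E+C(1+\omega\sqrt h)\sqrt{L/n}\le\frac a{2\sqrt{1+\eta/3}}+o(a).$$
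Thus $|c_j^*-\beta_j|<a/2$ for all $j$ when $n$ is large. $\square$

## Appendix D. Proof of Corollary 1

In case (i), $\Delta((1+\eta)L)=0$ for small $\eta$ and large $n$. Apply Theorem 3 with $m=0$.

In case (ii), put $b_0^2=na^2/(8s^2L)$ and $b_1=\max(a,b_0)$. For some $c\in(0,1)$ and large $n$, we have $b_0^2\le(1-c)M^2$. Also,
$$\Delta(xL)=\max_{a\le b\le M}\frac{2sL(x-b_0^2/b^2)_+}{\log(1+sb^2)}.$$
For a lower bound at $x=1$, take $b^2=\max\{a^2,b_0^2/(1-c)\}$. At $x=2$, only $b^2\ge b_1^2/2$ contributes. Hence
$$\frac{2c(1-c)sL}{\log(1+sb_1^2)}\le\Delta(L)\le\Delta(2L)\le\frac{8sL}{\log(1+sb_1^2)}.$$
This proves (7) and shows that $\Delta(L)\gtrsim sL/\log s\gg s+L$.

The function $\Delta$ is convex and non-decreasing, so
$$|\Delta((1\pm\eta)L)-\Delta(L)|\le\eta\Delta(2L)=O(\eta)\Delta(L).$$
Theorems 1(i) and 3, with $\eta$ sufficiently small, complete the proof. $\square$
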